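\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]

\newcommand{\acl}{\operatorname{acl}}
\newcommand{\dcl}{\operatorname{dcl}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Suc}{\mathsf{S}}

\title{Complement Arity Equals Coding Dimension\\ in Graph Languages over First-Order Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, for every first-order theory $T$, the least $k$ (if any) such that complementing slices of arity at most $k$ suffices to express predicate logic over $T$. Formulas in the language of $T$ may label arcs, and equivalence is required in all expansions of all models of $T$ by new predicates. The answer is the least $k$ such that, in every model of $T$, each $(k+1)$-tuple is algebraic over some $k$-tuple. This gives a converse, up to finite ambiguity, to Tarski's theorem that pairing reduces predicate logic to three variables: if any bounded number of variables suffices over $T$, then $T$ codes long tuples by tuples of a fixed length. For theories with a linear order the ambiguity disappears. We show that in general it cannot be removed.
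\end{abstract}

\section{Introduction}\label{sec:intro}

We characterize the first-order theories over which predicate logic can be expressed by graphs whose complemented slices have bounded arity. A theory $T$ supplies background relations, which graphs may use freely. The formulas to be expressed may also contain new predicates, about which $T$ says nothing. We show that arity $k$ suffices, over all models of $T$, exactly when $T$ codes $(k+1)$-tuples by $k$-tuples, each code standing for boundedly many tuples.

For instance, consider the sentence ``some three elements have no common successor'', for a new binary predicate. If this one sentence is equivalent over $T$ to a graph with only binary complements, then $T$ codes triples by pairs in the above sense. Every formula is then equivalent over $T$ to such a graph.

Graph calculi began with binary relations~\cite{CL96}. Veloso and Veloso~\cite{VV13} reached full predicate logic by admitting slices of every arity. An older route keeps the relations binary and adds pairing. Tarski showed that, with pairing, three variables suffice for all sentences about binary relations~\cite{TG87}. Fork algebras~\cite{FHV97} and graphs with structured nodes~\cite{FVVV09} follow this route. One may ask whether some other background, such as an order, a field or a geometry, could do the same job. Our results show that any background that does so already contains a form of pairing:
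\begin{itemize}
\item The complement arity needed over $T$ equals the coding dimension of $T$ (Theorem~\ref{thm:global}). There is a corresponding equality for each definable set (Theorem~\ref{thm:local}).
\item If boundedly many variables suffice over $T$, then its coding dimension is finite. If $T$ defines a linear order, they suffice iff $T$ has exact pairing on tuples of some fixed length. Without an order, exact pairing is not necessary and finite dimension is not sufficient (Theorem~\ref{thm:var}).
\item For certain structures, including the real field, the arity results hold even when equivalence is required only in the expansions of that one structure (Theorem~\ref{thm:single}).
\end{itemize}
These results concern means of expression. We do not prove a converse to the part of Tarski's theorem that concerns means of proof.

Section~\ref{sec:motiv} illustrates the ideas. Section~\ref{sec:lang} gives the language and defines coding dimension. Section~\ref{sec:arity} proves the characterization, and Section~\ref{sec:appl} applies it to variables and to single structures. Section~\ref{sec:concl} discusses related work and open questions.

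\section{Motivation}\label{sec:motiv}

We start with examples in which arity can be lowered, and one in which it cannot. Throughout the paper, $e$ is a new binary predicate symbol.

The ternary slice $\Suc_3$ below says that its distinguished nodes have a common successor:
\[
\xymatrix@R16pt@C22pt{ & y & \\ x_1^{\,1} \ar[ur]^{e} & x_2^{\,2} \ar[u]_{e} & x_3^{\,3} \ar[ul]_{e} }
\]
The sentence $\sigma_3 := \exists x_1x_2x_3\,\neg\Suc_3(x_1,x_2,x_3)$ is drawn by complementing this slice.

\begin{Exmpl}
Suppose the background has functions $p_1,p_2,p_3$ such that every triple is of the form $(p_1w,p_2w,p_3w)$. Then $\sigma_3$ is equivalent to $\exists w\,\neg\Suc_3(p_1w,p_2w,p_3w)$. The complemented slice now has one distinguished node.
\end{Exmpl}

\begin{Exmpl}\label{ex:sphere}
Take the complex field as background, and consider only triples on the sphere $x_1^2+x_2^2+x_3^2=1$. At most two such triples lie over a pair $(x_1,x_2)$, but the field cannot in general tell them apart. Still, a triple on the sphere fails $\Suc_3$ iff one of the following holds:
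\begin{itemize}
\item no triple over $(x_1,x_2)$ satisfies $\Suc_3$;
\item another triple over $(x_1,x_2)$ satisfies $\Suc_3$, and there are not two that do.
\end{itemize}
Both negations concern only $(x_1,x_2)$. So binary complements suffice here.
\end{Exmpl}

\begin{Exmpl}\label{ex:hide}
Take no background. In the countable random digraph, $\sigma_3$ fails. Now build a digraph that is as generic as possible, except that one triple has no common successor. A finite configuration over two points can be copied into this digraph while avoiding a member of that triple. This suggests that binary complements cannot distinguish the two digraphs.
\end{Exmpl}

We will show that, for every theory and every arity, the idea of Example~\ref{ex:sphere} or that of Example~\ref{ex:hide} applies.

\section{Graph Language}\label{sec:lang}

This section describes the language (in~\ref{sub:syn}) and the dimension that will measure it (in~\ref{sub:dim}).

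We first fix notation. Let $T$ be a theory in a first-order language $L$ with equality. We call $L$-formulas \emph{background formulas}, and predicate symbols outside $L$ \emph{new}. For a tuple $c$ in a model of $T$, the \emph{algebraic closure} $\acl(c)$ is the union of the finite sets that are $L$-definable with parameters $c$. The \emph{definable closure} $\dcl(c)$ is the union of such singletons. Both are closure operators, and neither ever refers to new predicates. We write $a\subseteq A$ when all entries of the tuple $a$ lie in $A$, and call $a$ \emph{algebraic over} $c$ when $a\subseteq\acl(c)$.

\subsection{Syntax and semantics}\label{sub:syn}

We use the language of~\cite{VV13}, in which formulas may label arcs. We allow this for background formulas only.

An $n$-ary \emph{expression} is a background formula in $n$ listed variables, a new $n$-ary predicate symbol, an $n$-ary slice or graph, or the \emph{complement} $\overline{E}$ of an $n$-ary expression $E$. An $n$-ary \emph{slice} $\langle N,A:s\rangle$ has a finite set $N$ of names, a finite set $A$ of arcs and a distinguished list $s\in N^n$. An \emph{arc} $E/v$ consists of an $m$-ary expression $E$ and a list $v\in N^m$. An $n$-ary \emph{graph} is a finite set of $n$-ary slices.

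In an expansion of a model of $T$, each expression denotes a relation. A slice denotes the set of values of $s$ under the assignments that satisfy all its arcs. A graph denotes the union of the relations of its slices. Complement has its usual meaning. Expressions or formulas are \emph{$T$-equivalent} if they denote the same relation in every expansion of every model of $T$.

Thus slices provide $\exists$ and $\land$, graphs provide $\lor$, and complement provides $\neg$. Every first-order formula is equivalent to an expression and conversely, so we often write expressions as formulas.

An expression is \emph{$k$-narrow} if every complement in it, at any depth, is applied to an expression of arity at most $k$. Names, uncomplemented slices and background formulas are not restricted. Our lower bounds hold for the larger class of \emph{liberally $k$-narrow} expressions. These may also contain complemented predicate symbols of any arity, and graphs with infinitely many slices.

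An \emph{$r$-variable formula} is a first-order formula that uses at most $r$ variables when background formulas are counted as atoms.

\begin{Lem}\label{lem:varnarrow}
For $r\ge1$, every $r$-variable formula is equivalent to a liberally $(r-1)$-narrow expression whose graphs are finite.
\end{Lem}
\begin{proof}
Use induction on quantifier depth. The formula is a Boolean combination of atoms and of formulas $\exists x\,\psi$, and the latter have at most $r-1$ free variables. Put this combination in disjunctive normal form. A negated background formula is again a background formula.
\end{proof}

Our test sentences are as follows. For $n\ge1$ and a background formula $\delta(x_1,\dots,x_n)$, set
\[
\Suc_n(\vec x):=\exists y\bigwedge_{i=1}^n e(x_i,y),
\qquad
\sigma_\delta:=\exists\vec x\,\bigl(\delta(\vec x)\land\neg\Suc_n(\vec x)\bigr).
\]
We write $\top_n$ for the true formula in $n$ variables, and $\sigma_n$ for $\sigma_{\top_n}$. The sentence $\sigma_\delta$ is $n$-narrow.

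\subsection{Concepts and constructions}\label{sub:dim}

We next make precise what it means to code tuples with finite ambiguity.

A \emph{$k$-code} is a background formula $\gamma(\vec x,\vec w)$, with $\vec w$ of length $k$, such that
\[
T\models\forall\vec w\,\exists^{\le m}\vec x\ \gamma(\vec x,\vec w)
\]
for some number $m$, called a \emph{bound} for $\gamma$. It \emph{covers} $\delta(\vec x)$ if $T\models\forall\vec x\,(\delta\to\exists\vec w\,\gamma)$. The \emph{coding dimension} $\dim\delta$ is the least $k$ such that some $k$-code covers $\delta$. Clearly $\dim\delta\le n$ when $\delta$ has $n$ variables. We set $\dim T:=\sup_n\dim\top_n$, which may be infinite.

\begin{Lem}\label{lem:dim}
\begin{enumerate}
\item[(i)] $\dim\delta\le k$ iff, in every model of $T$, each solution of $\delta$ is algebraic over some $k$-tuple. Otherwise, some model has a solution that is algebraic over no $k$-tuple of any elementary extension.
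\item[(ii)] $\dim T\le k$ iff $\dim\top_{k+1}\le k$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Any formula $\varphi(\vec x,\vec w)\land\exists^{\le m}\vec x\,\varphi(\vec x,\vec w)$ is a code. Hence $a$ is algebraic over a $k$-tuple $c$ iff $\gamma(a,c)$ holds for some $k$-code $\gamma$. Codes can be padded with dummy variables in $\vec w$, and $k$-codes are closed under finite disjunctions. So, if no $k$-code covers $\delta$, compactness gives a model of $T$ with a solution of $\delta$ that satisfies $\neg\exists\vec w\,\gamma$ for all $k$-codes $\gamma$. These formulas persist in elementary extensions.

(ii) Assume $\dim\top_{k+1}\le k$ and use (i), by induction on the length of a tuple. If $a\subseteq\acl(c)$ for a $k$-tuple $c$, and $b$ is one more element, choose a $k$-tuple $c'$ with $cb\subseteq\acl(c')$. Then $ab\subseteq\acl(c')$. The other direction is immediate.
\end{proof}

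\begin{Exmpl}\label{ex:dim}
If $T$ has arbitrarily large finite models $M$, then $\dim T=\infty$: a $k$-code with bound $m$ covering $\top_{k+1}$ would give $|M|^{k+1}\le m|M|^k$.

For the theory of the real or the complex field, $\dim\delta$ is the largest transcendence degree of a solution in an elementary extension. This is the usual dimension of the (nonempty) set defined by $\delta$. Again $\dim T=\infty$.

The disjoint union of $d\ge1$ copies of $(\Nat,+,\times)$, each with its own relation symbols, has a theory of dimension $d$. Any tuple is coded by one element from each copy. On the other hand, a $(d-1)$-tuple misses some copy, and no nonstandard element of that copy is algebraic over it.
\end{Exmpl}

\section{Complement Arity}\label{sec:arity}

We prove the upper bound by a conversion (in~\ref{sub:conv}) and the lower bound by a construction of models (in~\ref{sub:rich}). We then combine them (in~\ref{sub:char}).

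\subsection{Conversion}\label{sub:conv}

The conversion generalizes Example~\ref{ex:sphere}. To show that a tuple is not in a relation, we exhibit all the tuples with the same code that are in it. This is the census idea of Immerman and Szelepcs\'enyi~\cite{Imm88,Sze88}.

Let $\gamma(\vec x,\vec w)$ be a $k$-code with bound $m$, and let $E$ be an expression whose arity is the length of $\vec x$. Write $\mathrm{Diff}$ for the background formula saying that its argument tuples are pairwise different. Define the $k$-ary slices
\[
\mathsf{C}_j(\vec w):=\exists\vec y_1\cdots\vec y_j\,
\Bigl(\mathrm{Diff}(\vec y_1,\dots,\vec y_j)\land\bigwedge_{i=1}^{j}\bigl(\gamma(\vec y_i,\vec w)\land E(\vec y_i)\bigr)\Bigr)
\]
and the graph
\[
\begin{aligned}
E^\gamma(\vec x):=\bigvee_{0\le j<m}\exists\vec w\,\vec y_1\cdots\vec y_j\,
\Bigl(&\gamma(\vec x,\vec w)\land\mathrm{Diff}(\vec x,\vec y_1,\dots,\vec y_j)\\
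&\land\bigwedge_{i=1}^{j}\bigl(\gamma(\vec y_i,\vec w)\land E(\vec y_i)\bigr)\land\neg\mathsf{C}_{j+1}(\vec w)\Bigr).
\end{aligned}
\]

\begin{Lem}\label{lem:census}
The graph $E^\gamma$ is $T$-equivalent to $(\exists\vec w\,\gamma)\land\neg E$. If $E$ is $k$-narrow, so is $E^\gamma$.
\end{Lem}
\begin{proof}
Suppose $a$ satisfies the $j$th slice, with $\vec w=c$. Then $\gamma(a,c)$ holds. If $E(a)$ held, then $a$ and the $j$ exhibited tuples would witness $\mathsf{C}_{j+1}(c)$. So $E(a)$ fails.

Conversely, suppose $\gamma(a,c)$ holds and $E(a)$ fails. Let $j$ be the number of solutions of $\gamma(\vec y,c)\land E(\vec y)$. Then $j<m$, and these solutions witness the $j$th slice.

The only complements added are those of the $k$-ary slices $\mathsf{C}_{j+1}$.
\end{proof}

\begin{Prop}\label{prop:upper}
If $\dim T\le k$, every expression is $T$-equivalent to a $k$-narrow one, with no further new predicates and no greater nesting depth of complements.
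\end{Prop}
\begin{proof}
Work from the inside out. Replace each $n$-ary $\overline{E}$ with $n>k$ by $E^\gamma$, where $\gamma$ is a $k$-code covering $\top_n$. Each occurrence of $E$ in $E^\gamma$ lies under at most one added complement.
\end{proof}

\subsection{Rich models}\label{sub:rich}

For the lower bound, we carry out the idea of Example~\ref{ex:hide} over an arbitrary background.

Fix an infinite model $\UU$ of $T$ that is sufficiently saturated and homogeneous. All sets considered are small relative to $\UU$, and ``elementary'' refers to $L$. Put $\lambda:=|L|+\aleph_0$. We use two standard facts (see~\cite{Hod93}).
\begin{description}
\item[(H)] An elementary map between small subsets of $\UU$ extends to an automorphism of $\UU$. In particular, an elementary map $g$ defined on $\acl(b)$ has image $\acl(gb)$.
\item[(N)] If $C$ is algebraically closed, then for all $B$ and $D$ there is an automorphism $f$ fixing $C$ pointwise with $f(B\setminus C)\cap D=\emptyset$. (This is P.~M.~Neumann's separation lemma together with compactness.)
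\end{description}

Let $M\prec\UU$. A \emph{$j$-task over $M$} is a triple $(C,B,S)$, where
\[
\begin{array}{l}
C=\acl(c)\text{ for a tuple $c$ in $M$ of length at most $j$},\\
B=\acl(b)\supseteq C\text{ for a finite tuple $b$ in $\UU$},\\
S\subseteq B^2\setminus C^2.
\end{array}
\]
A relation $R\subseteq M^2$ \emph{meets} the task if there is an elementary map $f:B\to M$, fixing $C$ pointwise, such that
\[
(u,v)\in S\iff(fu,fv)\in R\qquad\text{for all }(u,v)\in B^2\setminus C^2.
\]
The expansion $(M,R)$, with $R$ interpreting $e$, is \emph{$j$-rich} if $R$ meets every $j$-task over $M$ and has no edge inside $\acl(\emptyset)$. A $j$-rich expansion is also $i$-rich for $i\le j$.

\begin{Lem}\label{lem:build}
For each $j$ and each nonempty finite tuple $a$ in $\UU$, there is a $j$-rich $(M,R)$ with $a\subseteq M$ such that $a$ has a common successor only if it is algebraic over a $j$-tuple.
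\end{Lem}
\begin{proof}
Let $\kappa:=2^\lambda$. Over a model of size $\kappa$ there are at most $\kappa$ tasks, up to automorphisms fixing their first component pointwise. Start with a model of size $\kappa$ containing $a$. For each task, use (N) to adjoin $\kappa$ copies of $B$ over $C$ that are pairwise disjoint outside $C$. Enlarge the result to an elementary submodel of size $\kappa$, and repeat $\omega$ times. The union $M$ contains $\kappa$ such copies for every $j$-task over $M$.

List the tasks in order type at most $\kappa$. We build $R$ by recursion, keeping a set $D$ of \emph{used} elements. Initially $D$ consists of $\acl(\emptyset)$ and the entries of $a$. Before each step $|D|<\kappa$. For the task $(C,B,S)$, choose a copy $f:B\to M$ with $f(B\setminus C)\cap D=\emptyset$, and call the elements of $f(B\setminus C)$ \emph{fresh} at this step. Put $f(S)$ into $R$ and add $f(B)$ to $D$.

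Every edge has an endpoint that is fresh at the step where the edge is added, and both its endpoints are used from then on. So no other step adds an edge in $f(B^2\setminus C^2)$, and the task is met. For the same reason, no edge lies inside $\acl(\emptyset)$.

Suppose $y$ is a common successor of $a$. No entry $a_i$ is ever fresh. So each edge $(a_i,y)$ was added at a step where $y$ was fresh, and there is only one such step. At that step $a\subseteq f(B)$, and no $a_i$ was fresh. Hence $a\subseteq C$.
\end{proof}

\begin{Lem}\label{lem:succ}
In an $n$-rich expansion, every $n$-tuple has a common successor.
\end{Lem}
\begin{proof}
Given $c$, choose $y\in\UU\setminus\acl(c)$. Use the task with $C=\acl(c)$, $B=\acl(cy)$ and $S=\{(c_i,y):i\le n\}$.
\end{proof}

It remains to compare rich expansions. Let $(M,R)$ and $(M',R')$ both be $k$-rich. A \emph{match on} a finite tuple $b$ in $M$ is an elementary map $g:\acl(b)\to M'$ such that $(u,v)\in R\iff(gu,gv)\in R'$ for all $u,v\in\acl(b)$. A match on $b$ restricts to a match on any subtuple. By (H), its inverse is a match on $gb$ in the opposite direction.

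\begin{Lem}\label{lem:extend}
A match on a tuple $c$ of length at most $k$ extends to a match on any finite tuple $b$ in $M$ that contains $c$.
\end{Lem}
\begin{proof}
Extend the match to an automorphism $h$ of $\UU$. Put $C=\acl(c)$, $B=\acl(b)$ and $S=R\cap(B^2\setminus C^2)$. Then $(hC,hB,hS)$ is a $k$-task over $M'$. If $f$ shows that $R'$ meets it, the restriction of $f\circ h$ to $B$ is the required match.
\end{proof}

\begin{Prop}\label{prop:same}
Any two $k$-rich expansions satisfy the same liberally $k$-narrow sentences whose only new predicate is $e$.
\end{Prop}
\begin{proof}
We prove the following for each such expression $E$, of any arity, and for both directions at once.
\begin{description}
\item[($*$)] If $b$ satisfies $E$ in $(M,R)$, there is a finite tuple $b^+$ in $M$, containing $b$, such that every match on $b^+$ sends $b$ to a tuple satisfying $E$ in $(M',R')$.
\end{description}
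Note that, when $E$ has arity at most $k$, property ($*$) implies that one can take $b^+=b$. Indeed, by Lemma~\ref{lem:extend}, a match on $b$ extends to any larger tuple.

We use induction on $E$. For a background formula, $e$ or $\overline{e}$, take $b^+=b$. For a graph, finite or infinite, use a slice that $b$ satisfies.

For a slice, choose a satisfying assignment whose distinguished list has value $b$. Let $b^+$ list all values of this assignment, together with the tuples that the induction hypothesis gives for the finitely many arcs. Composing the assignment with a match on $b^+$ gives an assignment in $(M',R')$ that satisfies every arc.

Finally, let $E=\overline{F}$ with $F$ of arity at most $k$, and take $b^+=b$. Suppose a match $g$ on $b$ sent $b$ to a tuple satisfying $F$. By the induction hypothesis and the note above, applied to $g^{-1}$, the tuple $b$ would satisfy $F$. This is a contradiction.

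The identity on $\acl(\emptyset)$ is a match on the empty tuple, since neither expansion has edges there. So ($*$) and the note give the result for sentences.
\end{proof}

\subsection{Characterization}\label{sub:char}

The two bounds meet. We state this first for a single definable set.

\begin{Thrm}\label{thm:local}
For a theory $T$, a background formula $\delta$ in $n\ge1$ variables and $k\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\dim\delta\le k$.
\item[(b)] For every $n$-ary $k$-narrow $E$, the formula $\delta\land\neg E$ is $T$-equivalent to a $k$-narrow expression.
\item[(c)] $\sigma_\delta$ is $T$-equivalent to a $k$-narrow expression.
\item[(d)] $\sigma_\delta$ is $T$-equivalent to a liberally $k$-narrow expression.
\end{enumerate}
\end{Thrm}
\begin{proof}
For (a)$\Rightarrow$(b), take $\delta\land E^\gamma$, where $\gamma$ is a $k$-code covering $\delta$ (Lemma~\ref{lem:census}). For (b)$\Rightarrow$(c), take $E=\Suc_n$. The implication (c)$\Rightarrow$(d) is trivial.

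For (d)$\Rightarrow$(a), suppose $\dim\delta>k$, so that $n>k$. Let $G$ be liberally $k$-narrow and $T$-equivalent to $\sigma_\delta$. We may assume that $e$ is its only new predicate, by replacing any others with the empty relation. By Lemma~\ref{lem:dim}, we can choose $\UU$ to contain a solution $a$ of $\delta$ that is algebraic over no $k$-tuple. Such a model is infinite.

By Lemma~\ref{lem:build} with $j=k$, some $k$-rich expansion satisfies $\sigma_\delta$. By Lemma~\ref{lem:build} with $j=n$ and Lemma~\ref{lem:succ}, some $k$-rich expansion satisfies $\neg\sigma_\delta$. Both are expansions of models of $T$, and they agree on $G$ by Proposition~\ref{prop:same}. This is a contradiction.
\end{proof}

The global statement includes one more condition. Say that $k$-narrow expressions \emph{have interpolation over $T$} if, whenever $T\models E\to F$ for $k$-narrow $E$ and $F$ of the same arity, there is a $k$-narrow $I$ with $T\models E\to I$ and $T\models I\to F$ whose new predicates occur in both $E$ and $F$.

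\begin{Thrm}\label{thm:global}
For a theory $T$ and $k\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\dim T\le k$; that is, in every model of $T$, each $(k+1)$-tuple is algebraic over some $k$-tuple.
\item[(b)] Every first-order formula, with any new predicates, is $T$-equivalent to a $k$-narrow expression.
\item[(c)] The sentence $\sigma_{k+1}$ is $T$-equivalent to a liberally $k$-narrow expression.
\end{enumerate}
For $k\ge1$, they are also equivalent to:
\begin{enumerate}
\item[(d)] $k$-narrow expressions have interpolation over $T$.
\end{enumerate}
\end{Thrm}
\begin{proof}
Proposition~\ref{prop:upper} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Theorem~\ref{thm:local} and Lemma~\ref{lem:dim} give (c)$\Rightarrow$(a). Craig's theorem and Proposition~\ref{prop:upper} give (a)$\Rightarrow$(d).

For (d)$\Rightarrow$(c) we adapt an argument of ten Cate~\cite{tC05}. Let $n=k+1$. For a list $P$ of $n$ new unary predicates, let $\nu_P$ be the sentence $\neg\exists y\,\vec z\,\bigwedge_i(P_i(z_i)\land e(z_i,y))$. For disjoint lists $P$ and $Q$, set
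\[
E(\vec x):=\nu_P\land\bigwedge_i P_i(x_i),
\qquad
F(\vec x):=\nu_Q\lor\bigvee_i\Bigl(\neg Q_i(x_i)\lor\exists z\,\bigl(Q_i(z)\land z\ne x_i\bigr)\Bigr).
\]
Both are $1$-narrow. Also, $E$ implies $\neg\Suc_n$, which implies $F$. When $P_i$ and $Q_i$ are interpreted as $\{x_i\}$, both $E$ and $F$ say $\neg\Suc_n(\vec x)$. An interpolant mentions neither $P$ nor $Q$, so it is $T$-equivalent to $\neg\Suc_n$. Its existential closure gives (c).
\end{proof}

So the hierarchy of narrow languages over $T$ increases strictly up to level $\dim T$, and is constant from that level on. By Example~\ref{ex:dim}, it can stop at any positive level, or never. Binary complements suffice exactly when $\dim T\le2$.

\section{Applications}\label{sec:appl}

We apply the characterization to the converse of Tarski's theorem (in~\ref{sub:var}), and then transfer it to single structures (in~\ref{sub:single}).

\subsection{Variables and pairing}\label{sub:var}

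We compare finite dimension with two other properties of a theory $T$.

Say that $T$ has \emph{exact pairing} if, for some $d\ge1$, in every model of $T$ each $(d+1)$-tuple lies in the definable closure of a $d$-tuple. Ordinary pairing gives this with $d=1$. Say that $T$ \emph{has bounded variables} if, for some $r$, every sentence whose new predicates are binary is $T$-equivalent to an $r$-variable sentence.

The first lemma is Tarski's argument~\cite{TG87}, with tuples as codes.

\begin{Lem}\label{lem:tarski}
If $T$ has exact pairing, then it has bounded variables.
\end{Lem}
\begin{proof}
The proof of Lemma~\ref{lem:dim}, with $\dcl$ for $\acl$, gives for each $n$ a finite set $H_n$ of $L$-definable functions $M^d\to M^n$ whose ranges cover $M^n$ in every model $M$ of $T$.

We show by induction on $\psi(x_1,\dots,x_n)$ that $\psi(h(\vec w))$ can be written with $2d+2$ variables, for every $L$-definable $h:M^d\to M^n$. For a background formula this is trivial. An atom $e(x_i,x_j)$ becomes $\exists uv\,(u=h_i(\vec w)\land v=h_j(\vec w)\land e(u,v))$. Connectives are immediate. For $\psi=\exists y\,\chi$, use
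\[
\bigvee_{h'\in H_{n+1}}\exists\vec w'\,\bigl(\text{$h'(\vec w')$ begins with $h(\vec w)$}\ \land\ \chi(h'(\vec w'))\bigr),
\]
exchanging the roles of $\vec w$ and $\vec w'$ in the formula given by the induction hypothesis. The case $n=0$ gives the lemma.
\end{proof}

Two examples show the effect of finite ambiguity. In both, the universe $M$ is the product of $\Nat$ and a finite set, with projection $p:M\to\Nat$. The background includes the relations $p(x)+p(y)=p(z)$ and $p(x)\times p(y)=p(z)$. The theory is that of the resulting structure. Pairing on $\Nat$ gives a $1$-code covering all pairs, so the dimension is $1$.

\begin{Exmpl}[Finite dimension without bounded variables]\label{ex:cfi}
Let $M=\Nat\times\{1,2,3,4\}$, with no further background. Every permutation that preserves $p$ is an automorphism.

For each $r$, Cai, F\"urer and Immerman~\cite{CFI92} give two non-isomorphic finite coloured graphs, with colour classes of size at most $4$, on which Duplicator wins the $r$-pebble game. Place each colour class in its own fibre of $p$, using the same elements for both graphs. Record edges and colours by new binary predicates. A first-order sentence describing one graph distinguishes the two expansions.

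However, Duplicator wins the $r$-pebble game on the expansions, by following her strategy on coloured elements and the identity elsewhere. Her positions are injective and preserve $p$, so they extend to automorphisms of $M$ and preserve all background formulas. Hence no $r$-variable sentence distinguishes the expansions.
\end{Exmpl}

\begin{Exmpl}[Bounded variables without exact pairing]\label{ex:fourier}
Let $M=\Nat\times\mathbb{Z}_2$. Add to the background the operation $\oplus$, which is bitwise addition modulo $2$ in both coordinates. This makes $M$ a vector space over $\mathbb{Z}_2$. Put $\iota:=(0,1)$, so that the fibres of $p$ are the sets $\{x,x\oplus\iota\}$.

For any linear map $\ell:M\to\{0,\iota\}$ with $\ell(\iota)=0$, the map $x\mapsto x\oplus\ell(x)$ is an automorphism. So $\dcl(c)$ lies in the span of $c$ and $\iota$, which has at most $2^{d+1}$ elements for a $d$-tuple $c$. Exact pairing would put arbitrarily long tuples in such a set. So it fails.

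We show that six variables nevertheless suffice. Work in any expansion of any model of the theory, reading $p$ as the quotient map by $\{0,\iota\}$. We allow terms $x\oplus\iota$ as arguments of new predicates.

Fix $n$ and an arithmetical coding of $n$-tuples. An element $w$ codes, through $p(w)$, a list $v_1,\dots,v_n$ of fibres. Let $X_w$ be the set of the $2^n$ tuples $\vec x$ with $p(x_i)=v_i$. For $I\subseteq\{1,\dots,n\}$, call $u$ \emph{$I$-suitable} if $p(u)=\bigoplus_{i\in I}v_i$. For such $u$, and $\vec x\in X_w$, let $\varepsilon_{I,u}(\vec x)$ be $1$ if $\bigoplus_{i\in I}x_i=u$, and $-1$ otherwise. For a formula $\psi(x_1,\dots,x_n)$, put
\[
\widehat\psi(I,u,w):=\sum\{\varepsilon_{I,u}(\vec x):\vec x\in X_w\text{ satisfies }\psi\}.
\]
We claim that, for all $\psi$, $I$ and integers $j$, the relation ``$u$ is $I$-suitable and $\widehat\psi(I,u,w)=j$'' in $u,w$ is defined by a six-variable formula. Only finitely many values $j$ can occur. We use induction on quantifier depth and, within it, on Boolean structure.

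\emph{Atoms.} For background $\psi$, the relation is a background formula. For a new binary predicate, name the two elements in the fibre of each argument. Given the $2\times2$ truth table of the predicate on these elements, the relation is a background formula in $u$, $w$ and the four names. Take the disjunction over the tables.

\emph{Negation.} We have $\widehat{\neg\psi}=\widehat{\top_n}-\widehat\psi$.

\emph{Conjunction.} Choose a $J$-suitable $u_J$ for each $J$. The functions $\varepsilon_{J,u_J}$ form an orthogonal basis of the real functions on $X_w$, and $\varepsilon_{I,u}\,\varepsilon_{J,u_J}=\varepsilon_{I\triangle J,\,u\oplus u_J}$. Expanding the indicator function of $\psi$ in this basis gives
\[
\widehat{\psi\land\chi}(I,u,w)=2^{-n}\sum_J\widehat\psi(J,u_J,w)\,\widehat\chi(I\triangle J,\,u\oplus u_J,\,w).
\]
Each summand is independent of the choice of $u_J$, since changing it reverses both signs. So the value of each summand can be specified separately, by quantifying over $u_J$ and $u\oplus u_J$ and then reusing these two variables. Take the disjunction over the lists of values with the required sum.

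\emph{Quantifier.} Let $\psi=\exists y\,\chi$. Put $q:=2^n$ and
\[
\theta(\vec x,y_1,\dots,y_q):=\bigvee_{i=1}^q\bigl(\chi(\vec x,y_i)\lor\chi(\vec x,y_i\oplus\iota)\bigr),
\]
which has smaller quantifier depth than $\psi$. Let $w'$ code an extension of $v_1,\dots,v_n$ by $q$ fibres. As $\theta$ depends only on the fibres of the $y_i$, it determines a set $Y(w')\subseteq X_w$. For $I\subseteq\{1,\dots,n\}$ we have
\[
\widehat\theta(I,u,w')=2^q\sum_{\vec x\in Y(w')}\varepsilon_{I,u}(\vec x).
\]
Every member of $Y(w')$ satisfies $\psi$. For some $w'$, the set $Y(w')$ contains all tuples of $X_w$ that satisfy $\psi$, since each needs only one witness. These $w'$ are exactly the extensions that maximize $\widehat\theta(\emptyset,0,w')=2^q|Y(w')|$. So $\widehat\psi(I,u,w)=j$ iff some maximizing extension has $\widehat\theta(I,u,w')=2^qj$. Maximality is expressed by a disjunction over the possible maximum values.

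This proves the claim. A sentence $\psi$, taken with $n=0$, is true iff $\widehat\psi(\emptyset,0,w)=1$.
\end{Exmpl}

\begin{Thrm}\label{thm:var}
For every theory $T$,
\[
T\text{ has exact pairing}\ \Longrightarrow\ T\text{ has bounded variables}\ \Longrightarrow\ \dim T<\infty.
\]
More precisely, if $\sigma_r$ is $T$-equivalent to an $r$-variable sentence, then $\dim T<r$. If $T$ defines a linear order on its universe, the three properties are equivalent. In general, neither implication can be reversed.
\end{Thrm}
\begin{proof}
The first implication is Lemma~\ref{lem:tarski}. The statement about $\sigma_r$, and hence the second implication, follows from Lemma~\ref{lem:varnarrow} and Theorem~\ref{thm:global}. With a linear order, $\acl=\dcl$, so finite dimension gives exact pairing. Examples~\ref{ex:fourier} and~\ref{ex:cfi} give the last assertion.
\end{proof}

The same argument applies to any finite stock of operations proposed in place of fork.

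\begin{Cor}
Consider finitely many operations on binary relations, each defined by a first-order formula over $L$ and its arguments. Suppose that every $\sigma_n$ is $T$-equivalent to an equation between terms built by these operations from $e$ and binary background relations. Then $\dim T<\infty$.
\end{Cor}
\begin{proof}
Choose $k\ge2$ such that the finitely many definitions, written as expressions, are $k$-narrow. Substituting binary $k$-narrow expressions for their arguments preserves this property. So every term, and every equation between terms, is equivalent to a $k$-narrow expression. Apply Theorem~\ref{thm:global} to $\sigma_{k+1}$.
\end{proof}

\subsection{Single structures}\label{sub:single}

An equivalence may hold in all expansions of one structure without following from its theory. We show that, for the following structures, this does not lower the arity.

Call an infinite $L$-structure $M$ \emph{uniform} if, for each background formula $\varphi(x,\vec z)$, there is a number $m$ such that every set $\varphi(M,b)$ has either fewer than $m$ elements or $|M|$ elements. Examples are the complex field, the o-minimal expansions of $(\mathbb{R},<)$, and the countable structures that eliminate the quantifier ``there are infinitely many''.

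Fix a uniform $M$, let $T$ be its theory, and take $\UU\succ M$. Call $\chi(\vec z)$ \emph{ample for} $\varphi(\vec x,\vec z)$ if, for every solution $b$ of $\chi$ in $M$ and every $D\subseteq M$ with $|D|<|M|$, the formula $\varphi(\vec x,b)$ has a solution in $M$ with no entry in $D$. The next lemma is a variant of one used for generic expansions~\cite{Win75,CP98}.

\begin{Lem}\label{lem:ample}
If $\varphi(a,b)$ holds in $\UU$ and no entry of $a$ lies in $\acl(b)$, then $b$ satisfies a background formula that is ample for $\varphi$.
\end{Lem}
\begin{proof}
Use induction on the length of $a$. For the empty tuple, take $\varphi$ itself. Otherwise, choose $i$ such that $J:=\{l:a_l\in\acl(ba_i)\}$ is minimal under inclusion. By minimality, $a_J$ is algebraic over $ba_l$ for each $l\in J$. So $(a_J,b)$ satisfies a formula $\alpha(\vec x_J,\vec z)$ that has at most $t$ solutions whenever $\vec z$ and any one entry of $\vec x_J$ are fixed, for some number $t$.

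The other entries of $a$ lie outside $\acl(ba_J)$. By induction, $(a_J,b)$ satisfies a formula $\chi'(\vec x_J,\vec z)$ that is ample for $\varphi$ in the remaining variables. Let $\theta(x_i,\vec z)$ be $\alpha\land\chi'$ with the other entries of $\vec x_J$ existentially quantified. Let $m$ be the number given by uniformity for $\theta$, and put $\chi:=\exists^{\ge m}x_i\,\theta$. Since $a_i\notin\acl(b)$, the tuple $b$ satisfies $\chi$.

For a solution of $\chi$ in $M$, the formula $\alpha\land\chi'$ has $|M|$ solutions. At most $t\,|J|\,|D|<|M|$ of them meet $D$. Choose one that does not, and complete it using the ampleness of $\chi'$.
\end{proof}

\begin{Thrm}\label{thm:single}
Let $M$ be uniform, with theory $T$. Then $\sigma_\delta$ is equivalent to a $k$-narrow expression in all expansions of $M$ iff $\dim\delta\le k$. Every formula is equivalent to a $k$-narrow expression in all expansions of $M$ iff $\dim T\le k$. Both statements remain true if complemented predicate symbols are allowed.
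\end{Thrm}
\begin{proof}
The upper bounds follow from Section~\ref{sub:conv}. By Lemma~\ref{lem:dim}, it suffices to prove the lower bound for $\sigma_\delta$. Suppose that $\delta$ has $n$ variables, $\dim\delta>k$, and $G\leftrightarrow\sigma_\delta$ holds in all expansions of $M$. Here $G$ is a finite, liberally $k$-narrow sentence, and we may assume that its only new predicate is $e$.

Let $\Gamma_j$ consist of $T$, the sentences saying that no edge lies inside a finite set definable without parameters, and all sentences
\[
\forall\vec z\,\Bigl(\bigl(\exists\vec w\,\gamma(\vec z,\vec w)\bigr)\land\chi(\vec z)\to\exists\vec x\,\bigl(\varphi(\vec x,\vec z)\land\pi(\vec x,\vec z)\bigr)\Bigr).
\tag{1}
\]
Here $\gamma$ is a $j$-code, $\varphi$ is a background formula implying that the entries of $\vec x\vec z$ are distinct, and $\chi$ is ample for $\varphi$. The formula $\pi$ prescribes one truth value of $e$ for each ordered pair of these variables with at least one member in $\vec x$.

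A $\lambda^+$-saturated model of $\Gamma_j$, with its $L$-reduct embedded elementarily in $\UU$, is $j$-rich. Indeed, meeting a task $(C,B,S)$ means realizing a type over $C$ in at most $\lambda$ variables. A finite part of this type involves a tuple from $B\setminus C$ and a tuple from $C$. The latter satisfies $\exists\vec w\,\gamma$ for some $j$-code $\gamma$. So, by Lemma~\ref{lem:ample}, the finite part is realized thanks to an instance of~(1).

Any finite subset of $\Gamma_j$ holds in some expansion of $M$. To see this, repeat the recursion of Lemma~\ref{lem:build}. Start with the finitely many finite sets concerned marked as used. For each of the at most $|M|$ instances of~(1), choose a fresh $\vec x$ by ampleness, add the edges required by $\pi$, and mark $\vec x$ and $\vec z$ as used. Before each step, fewer than $|M|$ elements are used.

For $j=k$ we can also make $\sigma_\delta$ true. Since $\dim\delta>k$, some solution $a$ of $\delta$ in $M$ is contained in no tuple $\vec z$ that satisfies one of the finitely many formulas $\exists\vec w\,\gamma$ concerned. Otherwise, these codes would combine into a $k$-code covering $\delta$. Mark the entries of $a$ as used at the start. As in Lemma~\ref{lem:build}, $a$ then receives no common successor.

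By compactness, $\Gamma_k\cup\{G\}$ and $\Gamma_n\cup\{G\leftrightarrow\sigma_\delta\}$ both have $\lambda^+$-saturated models. The first model is $k$-rich and satisfies $G$. The second is $n$-rich, so it falsifies $G$ by Lemma~\ref{lem:succ}. This contradicts Proposition~\ref{prop:same}.
\end{proof}

For instance, consider binary relations $e$ on the real line, with all semialgebraic relations as background. For a nonempty semialgebraic set $\delta$, the complement arity needed for $\sigma_\delta$ is exactly the dimension of $\delta$. By Lemma~\ref{lem:varnarrow}, the sentence $\sigma_n$ needs exactly $n+1$ variables there.

\section{Conclusion}\label{sec:concl}

We close by comparing these results with earlier work and stating what remains open.

Over a theory $T$, complements of arity $\dim T$ suffice for all of predicate logic, and no smaller arity does. So the slices of unbounded arity in~\cite{VV13} can be dispensed with precisely when the background codes tuples, up to finite ambiguity. The same property is necessary for bounding the number of variables, but by Example~\ref{ex:cfi} it is not sufficient.

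The sufficiency of pairing is due to Tarski~\cite{TG87}, and the limits of finitely many operations without a background are classical as well. Venema~\cite{Ven90} proved that no finite set of interval operators is expressively complete over dense linear orders. We know of no earlier necessary condition that applies to every background theory. The use of a new \emph{binary} predicate matters: linear orders with new unary predicates need only three variables~\cite{IK89}, although their theory has infinite dimension.

The $1$-narrow language, without background formulas other than equality, is essentially the unary negation fragment of ten Cate and Segoufin~\cite{tCS13}. Our matches adapt their back-and-forth method to algebraic closures. Rich expansions are related to the generic expansions of Winkler~\cite{Win75} and of Chatzidakis and Pillay~\cite{CP98}. The point here is that genericity over closures of $k$-tuples leaves room to hide a constraint on a tuple that no $k$-tuple codes.

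On finite ordered structures, Rossman~\cite{Ros08} proved that no bounded number of variables suffices. Chukhin~\cite{Chu26} has since obtained nearly optimal constant-depth circuit lower bounds for dominating sets, to which our test sentences are closely related. Our theorems do not imply these results: for a theory with large finite models, we require equivalence in its infinite models too.

Three questions remain. Does Theorem~\ref{thm:single} hold for every infinite structure? Is there a simple description of the theories with bounded variables when no order is present? Finally, if every valid three-variable sentence has a proof from $T$ with boundedly many variables, must $T$ have finite dimension?

\end{document}
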